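# A SHORT PROOF OF STRONG CONVERGENCE FOR AN INERTIAL HALPERN-TYPE FORWARD-BACKWARD ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the strong convergence theorem of Adamu, Kitkuan and Seangwattana for approximating a zero of the sum of an inverse strongly accretive operator and an m-accretive operator in a uniformly convex and $q$-uniformly smooth real Banach space. Their printed statement omits two restrictions on the parameters that its proof uses, and examples show that it is false if either is left out. The theorem is proved here under their remaining hypotheses and weaker forms of these two restrictions. The limit is obtained by minimizing a weighted mean of distances along the iteration itself. Neither Reich's theorem on implicit approximants nor a subsequence lemma is needed.

**MSC:** 47H06, 47H09, 47J25

**Keywords:** inverse strongly accretive, m-accretive, Halpern iteration, asymptotic center

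## 1. Introduction

Let $A:E\to E$ and $B:E\multimap E$ be accretive operators on a real Banach space $E$. This paper concerns the inclusion

$$\text{find}\quad z\in E\quad\text{such that}\quad 0\in Az+Bz. \tag{1.1}$$

Its solution set is denoted by $\Omega$. The forward-backward method for (1.1) iterates the maps

$$W_\lambda:=(I+\lambda B)^{-1}(I-\lambda A),\qquad \lambda>0.$$

To obtain convergence in norm, one may follow Halpern [8] and pull each iterate slightly towards a fixed anchor $u$.

In 2012, López et al. [11] carried this out in uniformly convex and $q$-uniformly smooth spaces, for $A$ $\alpha$-inverse strongly accretive ($\alpha$-isa) of order $q$ and $B$ m-accretive. In 2016, Pholasa et al. [14] treated a relaxed scheme, and in 2019 Cholamjiak and Shehu [5] treated an inertial one. In 2022, Adamu et al. [1] combined the two devices in the following algorithm.

**Algorithm 1.1.**

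**Step 0.** Fix $u,x_0,x_1\in E$ and put $n=1$.

**Step 1.** Take $\alpha_n\ge0$ with $\alpha_n\|x_n-x_{n-1}\|\le\epsilon_n$.

**Step 2.** Put

$$\begin{cases}y_n=x_n+\alpha_n(x_n-x_{n-1}),\\ v_n=\beta_nu+(1-\beta_n)W_{\lambda_n}y_n,\\ x_{n+1}=\gamma_ny_n+(1-\gamma_n)v_n.\end{cases}$$

**Step 3.** Increase $n$ by one and return to Step 1.

(The further requirement $\alpha_n\le\alpha$ of [1] will not be needed.) Let $\kappa_q$ be the smoothness constant in (2.1) below, and write

$$\sigma_n:=\alpha q-\kappa_q\lambda_n^{q-1}.$$

Theorem 3.5 of [1] asserts that, in the above setting with $\Omega\neq\emptyset$, the sequence $\{x_n\}$ converges strongly to a point of $\Omega$ whenever $\beta_n,\gamma_n\in(0,1)$ and

(C1) $\beta_n\to0$ and $\sum\beta_n=\infty$,

(C2) $\sum\epsilon_n<\infty$ and $\epsilon_n/\beta_n\to0$,

(C3) $\inf\lambda_n>0$ and $\sigma_n>0$ for all $n$.

**Remark 1.2.** This assertion is false as printed; see Examples 4.2 and 4.3. The proof in [1] uses that $\sum(1-\gamma_n)\beta_n=\infty$ and that the coefficient $(1-\gamma_n)\sigma_n$ stays away from zero. In other words, it tacitly assumes

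(C4) $\limsup\gamma_n<1$ and $\liminf\sigma_n>0$.

The counterpart of (C4) is explicit in [14]. We prove the theorem under conditions weaker than (C1)–(C4).

The earlier proofs known to us share one plan:

1. Reich's theorem [15] shows that the implicit path $z_t=tu+(1-t)W_\lambda z_t$ has a limit $z$ as $t\downarrow0$.
2. Comparison with this path gives $\limsup\langle u-z,j_q(\xi_k-z)\rangle\le0$ for bounded approximate fixed point sequences $\{\xi_k\}$.
3. A subsequence lemma, such as that of Maingé [12] or He and Yang [9], reduces the problem to such sequences.

This is the plan of [1]. Its most economical form known to us is due to Aoyama and Toyoda [2], who extend work of Saejung [16] and cover more general spaces and mappings than we do.

Our purpose is to dispense with all three stages. Reich's theorem is itself proved by minimizing an asymptotic distance to the path. We apply that minimization directly to the iteration, measuring distance with the weights that the iteration generates. A single inequality, (3.3) below, then does the work. Its left side has three nonnegative terms. One shows that the residuals vanish in the mean, one that the minimum value is zero, and one that $\{x_n\}$ converges to the minimizer.

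The minimization device, including the perturbation of the minimizer towards $u$, is due to Reich [15]. The version with upper limits is that of Morales [13], described in [10], and builds on Edelstein's asymptotic centers [6]. The choice of a nearest point in an invariant convex set and the treatment of inertia as a summable error are standard. What we have not found in the literature is inequality (3.3) and the resulting direct argument.

## 2. Preliminaries

Throughout, $E$, $A$ and $B$ are as in Assumption 3.1 below. We recall the definitions and the general facts about Banach spaces that will be used.

For $q>1$, the duality map $j_q$ satisfies $\langle x,j_q(x)\rangle=\|x\|^q$ and $\|j_q(x)\|=\|x\|^{q-1}$. In a $q$-uniformly smooth space, $qj_q$ is the derivative of $\|\cdot\|^q$, and there is a constant $\kappa_q>0$ such that (see [17])

$$\|x+y\|^q\le\|x\|^q+q\langle y,j_q(x)\rangle+\kappa_q\|y\|^q\qquad(x,y\in E). \tag{2.1}$$

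The operator $A$ is *$\alpha$-isa of order $q$*, where $\alpha>0$, if $\langle Ax-Ay,j_q(x-y)\rangle\ge\alpha\|Ax-Ay\|^q$ for all $x,y$. The operator $B$ is *m-accretive* if, for every $t>0$, the map $I+tB$ is onto and

$$\|x-x'\|\le\|x-x'+t(\xi-\xi')\|\qquad(\xi\in Bx,\ \xi'\in Bx'). \tag{2.2}$$

Uniform convexity gives, for any $R,\varepsilon>0$, a number $\eta>0$ such that

$$\|b\|\le\|a\|\le R,\quad\|a-b\|\ge\varepsilon\quad\Longrightarrow\quad\Big\|\frac{a+b}2\Big\|^q\le\|a\|^q-\eta. \tag{2.3}$$

Indeed, $\|a\|\ge\varepsilon/2$ and $\|(a+b)/2\|\le(1-m)\|a\|$, where $m>0$ is the modulus of convexity at $\varepsilon/R$. So $\eta=m(\varepsilon/2)^q$ will do.

A uniformly convex space is reflexive and strictly convex. Hence a continuous convex coercive function on $E$ attains its minimum, and a nonempty closed convex set has exactly one point nearest to a given point (see, e.g., [7]).

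The first lemma collects what we need about $W_\lambda$. Similar estimates appear in [11], and the midpoint argument goes back to Bruck and Reich [4].

**Lemma 2.1.** *Let $0<\mu\le\lambda$ and $\sigma:=\alpha q-\kappa_q\lambda^{q-1}>0$.*

*(i) $W_\lambda$ is nonexpansive and its fixed point set is $\Omega$.*

*(ii) $\|W_\lambda y-W_\mu x\|\le\|y-x\|+\|y-W_\lambda y\|$ for all $x,y\in E$.*

*(iii) For $R,\varepsilon>0$ there is $\delta>0$, independent of $\lambda$, such that*

$$\|(1-\tau)y+\tau W_\lambda y-p\|^q\le\|y-p\|^q-\delta\tau\max\{1-\tau,\sigma\}$$

*whenever $p\in\Omega$, $\|y-p\|\le R$, $\|y-W_\lambda y\|\ge\varepsilon$ and $\tau\in[0,1]$.*

*Proof.* By (2.1),

$$\|y-x-\lambda(Ay-Ax)\|^q\le\|y-x\|^q-\lambda\sigma\|Ay-Ax\|^q. \tag{2.4}$$

So $I-\lambda A$ is nonexpansive, and likewise $I-\mu A$. The equation $w=W_\lambda y$ means that $\lambda^{-1}(y-w)-Ay\in Bw$, which identifies the fixed points. Applying (2.2) to $w$ and $W_\mu x$ with $t=\mu$ gives

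$$\|w-W_\mu x\|\le\big\|(I-\mu A)y-(I-\mu A)x-(1-\tfrac\mu\lambda)(y-w)\big\|\le\|y-x\|+(1-\tfrac\mu\lambda)\|y-w\|.$$

This proves (ii), and the case $\mu=\lambda$ proves (i).

For (iii), put $a=y-p$, $b=a-\lambda(Ay-Ap)$ and $c=w-p$. Then $\lambda^{-1}(b-c)\in Bw-Bp$. From (2.2) with $t=\lambda$ and $t=\lambda/2$, and from (2.4) with $\lambda^{1-q}>\kappa_q/(\alpha q)$, we get

$$\|c\|\le\|b\|,\qquad\|c\|\le\Big\|\frac{b+c}2\Big\|,\qquad\|b\|^q\le\|a\|^q-\frac{\sigma\kappa_q}{\alpha q}\|a-b\|^q.$$

Take $\eta$ from (2.3) for $R$ and $\varepsilon/2$, and let $h(\tau)=\|a\|^q-\|(1-\tau)a+\tau c\|^q$. Since $\|a-c\|\ge\varepsilon$, we have $h(\frac12)\ge\eta$.

If $\|a-b\|\ge\varepsilon/2$, then $h(1)\ge\sigma\kappa_q(\varepsilon/2)^q/(\alpha q)$. Otherwise $\|b-c\|\ge\varepsilon/2$, and (2.3) gives $h(1)\ge\eta\ge\sigma\eta/(\alpha q)$.

Thus $h(\frac12)\ge\delta$ and $h(1)\ge\delta\sigma$ for some $\delta>0$ independent of $\lambda,y,p$. As $h$ is concave and $h(0)=0$, it follows that $h(\tau)\ge\delta\tau\sigma$ and $h(\tau)\ge2\delta\min\{\tau,1-\tau\}\ge\delta\tau(1-\tau)$. ∎

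The second lemma is the familiar solution of a linear recursion (compare [18]), with the weights kept in view. Given $\theta_n\in(0,1)$ with $\sum\theta_n=\infty$, define, for a real sequence $\{a_k\}$,

$$\pi_{k,n}=\prod_{i=k+1}^n(1-\theta_i),\qquad M_n[a_k]=\sum_{k=1}^n\theta_k\pi_{k,n}a_k.$$

Each $M_n$ is linear and order preserving, and $\pi_{k,n}\to0$ as $n\to\infty$ for every fixed $k$.

**Lemma 2.2.** *(i) $M_n[1]=1-\pi_{0,n}$. If $a_k\to0$ or $\sum\theta_k|a_k|<\infty$, then $M_n[a_k]\to0$.*

*(ii) If $d_{n+1}\le(1-\theta_n)d_n+\theta_na_n$ for all $n$, then $d_{n+1}\le\pi_{0,n}d_1+M_n[a_k]$.*

*Proof.* The first identity follows from $\theta_k\pi_{k,n}=\pi_{k,n}-\pi_{k-1,n}$. For fixed $N$, the first $N$ terms of $M_n[a_k]$ tend to zero. The sum of the others is bounded in absolute value both by $\sup_{k>N}|a_k|$ and by $\sum_{k>N}\theta_k|a_k|$. This gives (i). Part (ii) follows by induction. ∎

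## 3. Main result

We work under two assumptions, the first of which is exactly that of [1].

**Assumption 3.1.** $E$ is a uniformly convex, $q$-uniformly smooth real Banach space, $A:E\to E$ is $\alpha$-isa of order $q$, $B:E\multimap E$ is m-accretive, and $\Omega\ne\emptyset$.

**Assumption 3.2.** The parameters $\beta_n\in(0,1)$, $\gamma_n\in[0,1)$, $\epsilon_n\ge0$ and $\lambda_n$ satisfy

(H1) $\sum(1-\gamma_n)\beta_n=\infty$,

(H2) $\beta_n/\max\{\gamma_n,\sigma_n\}\to0$,

(H3) $\sum\epsilon_n<\infty$,

(H4) $\mu:=\inf\lambda_n>0$ and $\sigma_n>0$ for all $n$.

Since $\gamma_n$ and $\sigma_n$ are bounded, (H2) forces $\beta_n\to0$. Put

$$\theta_n=(1-\gamma_n)\beta_n,\qquad\tau_n=1-\frac{\gamma_n}{1-\theta_n}\in(0,1],\qquad w_n=(1-\tau_n)y_n+\tau_nW_{\lambda_n}y_n.$$

Then $\theta_n\to0$, $\sum\theta_n=\infty$, and Algorithm 1.1 gives

$$x_{n+1}=\theta_nu+(1-\theta_n)w_n,\qquad\|y_n-x_n\|\le\epsilon_n. \tag{3.1}$$

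We also record that

$$1-\tau_n\ge\gamma_n,\qquad\frac{(1-\theta_n)\tau_n}{\theta_n}=\frac{1-\beta_n}{\beta_n}. \tag{3.2}$$

From now on, $M_n$ is formed with these $\theta_n$.

**Lemma 3.3.** *Under Assumptions 3.1 and 3.2, the sequences $\{x_n\}$, $\{y_n\}$ and $\{w_n\}$ are bounded.*

*Proof.* For $p\in\Omega$, Lemma 2.1(i) gives $\|w_n-p\|\le\|y_n-p\|\le\|x_n-p\|+\epsilon_n$. By (3.1) and induction, $\|x_n-p\|\le\max\{\|x_1-p\|,\|u-p\|\}+\sum_{k<n}\epsilon_k$. ∎

The next lemma contains the key inequality. For $x\in E$ and $p\in\Omega$, set

$$F_n(x)=M_n\big[\|w_k-x\|^q\big],\qquad g_n(p)=\frac{1-\theta_n}{\theta_n}\big(\|y_n-p\|^q-\|w_n-p\|^q\big)\ge0.$$

**Lemma 3.4.** *Under Assumptions 3.1 and 3.2, fix $p\in\Omega$ and $0<s<1/q$, and let $p_s=p+s(u-p)$. Then, as $n\to\infty$,*

$$s\|x_{n+1}-p\|^q+sM_n[g_k(p)]+F_n(p_s)\le\big(1-(q-1)s\big)F_n(p)+\kappa_qs^q\|u-p\|^q+o(1). \tag{3.3}$$

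*Proof.* Let $C$ denote a sufficiently large constant independent of $n$. Apply (2.1) twice at the point $w_n-p$:

$$\begin{aligned}\|x_{n+1}-p\|^q&\le\|w_n-p\|^q+q\theta_n\langle u-w_n,j_q(w_n-p)\rangle+C\theta_n^q,\\ \|w_n-p_s\|^q&\le\|w_n-p\|^q-qs\langle u-p,j_q(w_n-p)\rangle+\kappa_qs^q\|u-p\|^q.\end{aligned}$$

Multiply the first line by $s$ and the second by $\theta_n$, and add. The two pairings combine to $-qs\theta_n\|w_n-p\|^q$, so the total coefficient of $\|w_n-p\|^q$ is

$$s+\theta_n-qs\theta_n=s(1-\theta_n)+\theta_n\big(1-(q-1)s\big).$$

Since $t\mapsto t^q$ is Lipschitz on bounded intervals, the definition of $g_n(p)$ gives

$$(1-\theta_n)\|w_n-p\|^q\le(1-\theta_n)\|x_n-p\|^q+C\epsilon_n-\theta_ng_n(p).$$

Hence $d_n=s\|x_n-p\|^q$ satisfies $d_{n+1}\le(1-\theta_n)d_n+\theta_na_n$, where

$$a_n=\big(1-(q-1)s\big)\|w_n-p\|^q-\|w_n-p_s\|^q-sg_n(p)+\kappa_qs^q\|u-p\|^q+C\theta_n^{q-1}+C\frac{\epsilon_n}{\theta_n}.$$

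By Lemma 2.2(i), the means of the last two terms tend to zero. Lemma 2.2(ii) now gives (3.3). ∎

**Theorem 3.5.** *Under Assumptions 3.1 and 3.2, the sequence $\{x_n\}$ of Algorithm 1.1 converges strongly to a point $z\in\Omega$.*

*Proof.* Fix $p\in\Omega$ and $R>0$ with $\|y_n-p\|\le R$ for all $n$. Put $r_n=\|y_n-W_{\lambda_n}y_n\|\le2R$.

*The residuals vanish in the mean.* The right side of (3.3) is bounded, so $G:=\sup_nM_n[g_k(p)]<\infty$. Let $\varepsilon>0$. Whenever $r_n\ge\varepsilon$, Lemma 2.1(iii) and (3.2) give

$$g_n(p)\ge\delta\,\frac{1-\beta_n}{\beta_n}\max\{\gamma_n,\sigma_n\}.$$

By (H2), this lower bound eventually exceeds $2R/\varepsilon$. Therefore $r_n\le\varepsilon+\varepsilon g_n(p)$ for all large $n$, and so $\limsup M_n[r_k]\le\varepsilon(1+G)$. As $\varepsilon$ is arbitrary, $M_n[r_k]\to0$.

*A solution minimizes the mean distance.* Define

$$f(x)=\limsup_{n\to\infty}F_n(x),\qquad x\in E.$$

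Since $\{w_n\}$ is bounded and $M_n[1]\to1$, the function $f$ is finite, convex, Lipschitz on bounded sets and coercive. Its set $D$ of minimizers is thus nonempty, closed and convex.

The point $w_n$ lies on the segment from $y_n$ to $W_{\lambda_n}y_n$, which has length $r_n$. Hence, for each $x\in E$, Lemma 2.1(ii) gives

$$\|w_n-W_\mu x\|\le\|w_n-W_{\lambda_n}y_n\|+\|y_n-x\|+r_n\le\|w_n-x\|+2r_n.$$

Thus $\|w_n-W_\mu x\|^q\le\|w_n-x\|^q+C_xr_n$ with $C_x$ independent of $n$. Taking means yields $f(W_\mu x)\le f(x)$, so $W_\mu(D)\subset D$.

Let $z$ be the point of $D$ nearest to $p$. Then $W_\mu z\in D$ and $\|W_\mu z-p\|\le\|z-p\|$. By uniqueness of the nearest point, $W_\mu z=z$, that is, $z\in\Omega$.

*The iterates converge to $z$.* Apply (3.3) with $z$ in place of $p$. Keep only the third term on the left, take upper limits, and use that $z$ minimizes $f$:

$$f(z)\le f\big(z+s(u-z)\big)\le\big(1-(q-1)s\big)f(z)+\kappa_qs^q\|u-z\|^q.$$

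So $(q-1)f(z)\le\kappa_qs^{q-1}\|u-z\|^q$, and letting $s\downarrow0$ gives $f(z)=0$. Keeping instead only the first term on the left of (3.3), we now obtain

$$\limsup_{n\to\infty}\|x_{n+1}-z\|^q\le\kappa_qs^{q-1}\|u-z\|^q.$$

Letting $s\downarrow0$ once more shows that $x_n\to z$. ∎

The theorem of [1], with its tacit condition (C4) restored, is the first case of the following corollary.

**Corollary 3.6.** *Suppose that Assumption 3.1 and (C1)–(C3) hold and that $\limsup\gamma_n<1$. If $\liminf\sigma_n>0$ or $\liminf\gamma_n>0$, then $\{x_n\}$ converges strongly to a point of $\Omega$.*

*Proof.* These conditions imply (H1)–(H4). ∎

**Remark 3.7.** Inequality (3.3) also identifies the limit. By (3.1), $w_n\to z$, so $F_n(x)\to\|z-x\|^q$ for every $x$. Hence, for any $p\in\Omega$,

$$qs\|z-p\|^q\le\|z-p\|^q-\|z-p-s(u-p)\|^q+\kappa_qs^q\|u-p\|^q.$$

Dividing by $qs$ and letting $s\downarrow0$ gives $\|z-p\|^q\le\langle u-p,j_q(z-p)\rangle$, that is,

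$$\langle u-z,j_q(p-z)\rangle\le0\qquad(p\in\Omega). \tag{3.4}$$

This inequality characterizes the image of $u$ under the sunny nonexpansive retraction onto $\Omega$ (see [7]).

## 4. Applications and Illustrations

We first specialize Theorem 3.5 to convex minimization, and then show that neither (H1) nor (H2) can be omitted.

### 4.1. Application to convex minimization

Let $H$ be a real Hilbert space. Let $\phi:H\to\mathbb R$ be convex with $(1/\alpha)$-Lipschitz gradient, and let $\psi:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous.

**Theorem 4.1.** *Suppose that $\phi+\psi$ has a minimizer and that Assumption 3.2 holds with $\sigma_n=2\alpha-\lambda_n$. Then Algorithm 1.1 with $A=\nabla\phi$ and $B=\partial\psi$ converges strongly to the minimizer nearest to $u$.*

*Proof.* Here $q=2$ and $\kappa_2=1$. By standard results [3], $\nabla\phi$ is $\alpha$-isa of order $2$, $\partial\psi$ is m-accretive, and $\Omega$ is the set of minimizers. Apply Theorem 3.5 and (3.4). ∎

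### 4.2. Two examples on the real line

Take $E=\mathbb R$, $q=2$, $\kappa_2=\alpha=1$, $A=I$ and $B=0$. Then $\Omega=\{0\}$, $W_\lambda x=(1-\lambda)x$ and $\sigma_n=2-\lambda_n$. Take also $\alpha_n=0$ and $\epsilon_n=n^{-2}$. Both examples satisfy every hypothesis printed in [1].

**Example 4.2.** Let $u=0$, $x_1=1$, $\lambda_n=1$, $\beta_n=1/(n+1)$ and $\gamma_n=1-(n+1)^{-2}$. Then $x_{n+1}=\gamma_nx_n$, so

$$x_n=\frac{n+1}{2n}\to\frac12\notin\Omega.$$

Of (H1)–(H4), only (H1) fails.

**Example 4.3.** Let $u=1$ and

$$\gamma_n=\frac1{n+1},\qquad\lambda_n=2-\frac1{n+1},\qquad\beta_n=\frac{2+(-1)^n}{n+3}.$$

The iteration reads

$$x_{n+1}=(1-\gamma_n)\beta_n+\big(\gamma_n-(1-\gamma_n)(1-\beta_n)(1-\sigma_n)\big)x_n,$$

and the coefficient of $x_n$ is $-1+O(1/n)$. If $x_n\to0$, then $x_{n+1}+x_n=\beta_n+o(1/n)$, and hence

$$x_{2k+2}-x_{2k}=\beta_{2k+1}-\beta_{2k}+o(1/k)=-\frac1k+o(1/k).$$

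This forces $x_{2k}\to-\infty$, a contradiction. So $\{x_n\}$ does not converge to a point of $\Omega$.

Of (H1)–(H4), only (H2) fails. The ratio in (H2) is at most $3$ here, so mere boundedness of that ratio is not enough.

## 5. Conclusion

Strong convergence of the algorithm of [1] has been proved in uniformly convex and $q$-uniformly smooth real Banach spaces under Assumptions 3.1 and 3.2. These cover the hypotheses that the original proof actually uses, and the two conditions added to the printed statement cannot be dropped. Beyond basic geometry of the space, the proof requires two elementary lemmas, one averaged inequality and one minimization.

## References

[1] A. Adamu, D. Kitkuan, T. Seangwattana, An accelerated Halpern-type algorithm for solving variational inclusion problems with applications, Bangmod Int. J. Math. Comput. Sci. 8 (2022) 37–55.

[2] K. Aoyama, M. Toyoda, Approximation of common fixed points of strongly nonexpansive sequences in a Banach space, arXiv:1804.10757.

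[3] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[4] R.E. Bruck, S. Reich, Nonexpansive projections and resolvents of accretive operators in Banach spaces, Houston J. Math. 3 (1977) 459–470.

[5] P. Cholamjiak, Y. Shehu, Inertial forward-backward splitting method in Banach spaces with application to compressed sensing, Appl. Math. 64 (2019) 409–435.

[6] M. Edelstein, The construction of an asymptotic center with a fixed-point property, Bull. Amer. Math. Soc. 78 (1972) 206–208.

[7] K. Goebel, S. Reich, Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings, Marcel Dekker, 1984.

[8] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957–961.

[9] S. He, C. Yang, Solving the variational inequality problem defined on intersection of finite level sets, Abstr. Appl. Anal. (2013) 1–8.

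[10] U. Kohlenbach, A. Sipoş, The finitary content of sunny nonexpansive retractions, arXiv:1812.04940.

[11] G. López, V. Martín-Márquez, F. Wang, H.-K. Xu, Forward-backward splitting methods for accretive operators in Banach spaces, Abstr. Appl. Anal. (2012), Article ID 109236.

[12] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008) 899–912.

[13] C.H. Morales, Strong convergence theorems for pseudo-contractive mappings in Banach space, Houston J. Math. 16 (1990) 549–557.

[14] N. Pholasa, P. Cholamjiak, Y.J. Cho, Modified forward-backward splitting methods for accretive operators in Banach spaces, J. Nonlinear Sci. Appl. 9 (2016) 2766–2778.

[15] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, J. Math. Anal. Appl. 75 (1980) 287–292.

[16] S. Saejung, Halpern's iteration in Banach spaces, Nonlinear Anal. 73 (2010) 3431–3439.

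[17] H.-K. Xu, Inequalities in Banach spaces with applications, Nonlinear Anal. 16 (1991) 1127–1138.

[18] H.-K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002) 240–256.
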